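\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\logit}{logit}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sn}[1]{\Vert #1\Vert_{[s]}}
\newcommand{\dn}[1]{\Vert #1\Vert_{*}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{as}{Condition}[section]

\title{Clustering Guarantees for the Latent Semiparametric Mixture Model: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
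\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the latent semiparametric mixture model, the data become a Gaussian mixture once each coordinate is passed through an unknown increasing function. The main theorem of Zhang, Wang, Wang, Zhou and Zou (2026) asserts that their algorithm, CESME, has excess clustering risk $O(s\log(np)/n)$ for $n$ observations, $p$ features and $s$-sparse discriminant vectors. We show that this statement is false, so that it has no proof to simplify. On an ordinary two-component Gaussian mixture with arbitrarily large fixed separation, the excess risk of CESME does not tend to zero, even when the algorithm starts at the true parameters. We then prove the asserted bound for a corrected algorithm, under a modified initialization condition. The proof is an induction on a single measure of error in the posterior weights. It needs no moment assumption, allows the pairwise separations to have different orders, and requires only that $s\log(np)/n$ be small.
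\end{abstract}

\section{Introduction}

Gaussian mixtures give a tractable theory of high-dimensional clustering, but measurements such as gene expression levels are rarely Gaussian within clusters. \citet{cesme} address this by allowing an unknown monotone distortion of every feature. Their method, CESME, alternates between estimating the distortions and fitting a sparse Gaussian mixture. Their main theorem says that the unknown distortions cost essentially nothing in the rate of the excess risk.

We set out to give a simpler proof of that theorem. \emph{We do not prove it as stated, because it is false.} CESME estimates the distribution of a feature within a component from the observations currently assigned to that component. Under the Bayes rule itself, these observations are a sample from the mixture cut along the decision boundary, and they do not follow the law of the component. The resulting bias does not vanish as $n$ grows. The rate is nevertheless attainable, and we give a complete proof for an algorithm that avoids this bias.

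\subsection{Formulation and contributions}
\label{sec:form}

We observe independent copies $X_1,\dots,X_n$ of a vector $X\in\mathbb R^p$. A hidden label $z$ equals $k\in\{1,\dots,K\}$ with probability $\lambda_k^*$, and
\[
g^*(X)\mid z=k\ \sim\ \mathcal N(\mu_k^*,\Sigma^*).
\]
Here $g^*$ acts coordinate-wise, and $g_\ell^*$ is the inverse of an unknown strictly increasing function $h_\ell$. Write $(\sigma_\ell^*)^2=\Sigma^*_{\ell\ell}$. As in \citet{cesme}, every coordinate of $g^*(X)$ is normalized to have mean zero and variance one. The discriminant vectors and separations are
\[
\gamma_k^*=(\Sigma^*)^{-1}(\mu_1^*-\mu_k^*),\qquad R_{jk}=\Vert(\Sigma^*)^{-1/2}(\mu_j^*-\mu_k^*)\Vert_2,
\]
and $R_{\min}$, $R_{\max}$ are the extreme values of $R_{jk}$ over $j\ne k$. The risk of a rule $G$ is $\mathcal L(G)=\min_\Pi\p\{\Pi(G(X))\ne z\}$, where $(X,z)$ is a new observation and $\Pi$ ranges over permutations of the labels. Its excess risk is $\cE(G)=\mathcal L(G)-\mathcal L(G^*)$, where $G^*$ is the Bayes rule.

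Besides a bound on the $(4+\delta)$th moments of the features, Theorem 3.1 of \citet{cesme} makes three assumptions.
\begin{itemize}
\item[(Z1)] The vectors $\gamma_k^*$ are $s$-sparse, with $s=o(\sqrt{n/\log p})$.
\item[(Z2)] The weights lie in $[c_\lambda,1-c_\lambda]$, the eigenvalues of $\Sigma^*$ lie in $[c_\Sigma^{-1},c_\Sigma]$, and $R_{\min}$ exceeds a threshold. By their Section 3.1, this threshold is at most a constant independent of $n$, $p$ and $s$.
\item[(Z3)] The initial mixture parameters and transformations are within $R_{\min}/4$ of the truth, in sparse norms denoted $\Vert\cdot\Vert_{2,s}$ and $\Vert\cdot\Vert_{\infty,s}$.
\end{itemize}
The conclusion is that, with probability at least $1-n^{-1}$, the output $G$ of CESME satisfies
\begin{equation}\label{eq:claim}
\cE(G)\lesssim s\log(np)/n,
\end{equation}
provided the penalties are $O(\sqrt{\log(np)/n})$ and the numbers of outer and inner iterations exceed certain lower bounds. The lower bound on the number $T_0$ of outer iterations is zero when the algorithm starts at the truth.

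We establish two results. Theorem~\ref{thm:false} refutes this statement, and shows that larger constants in the separation or iteration requirements cannot rescue it. Theorem~\ref{thm:main} proves \eqref{eq:claim}, with the same probability and for general $K$, for Algorithm~\ref{alg} below. Section~\ref{sec:cond} compares the two sets of assumptions.

The argument outlined by \citet{cesme} compares empirical and population solution paths, establishes concavity and gradient stability of a $Q$-function, and bounds the complexity of classes of estimated transformations. Our proof needs none of these steps. It shows that the $M$-step enlarges the error in the posterior weights by at most a constant factor, and that the $E$-step shrinks it by a factor $e^{-cR_{\min}^2}$. The nonparametric error is the same at every iteration and is bounded once, in one dimension. We have worked from the main text of \citet{cesme} and have not seen its supplementary file. None of its lemmas is used.

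\subsection{Related works}

The model and the target rate are due to \citet{cesme}, and \citet{spectral} study spectral clustering in the same model. For known transformations, \citet{chime} obtained the optimal rate $s\log(p)/n$ by placing a lasso for the discriminant vector inside the EM algorithm. We use their lasso step, with a geometrically decreasing penalty as in their work and in \citet{yi}. Sample splitting in the analysis of EM follows \citet{bwy}, and geometrically growing batches are a familiar device in stochastic optimization \citep{fs}. See \citet{bing} for multi-component Gaussian mixtures and \citet{feng} for a semiparametric elliptical model.

Converting marginal ranks to latent scores through the quantiles of the fitted mixture is an idea from the literature on Gaussian mixture copulas \citep{li,tewari}. For the corresponding problem with observed labels, see \citet{mai} and \citet{zhao}. That hard assignments bias the estimates of mixture parameters has been known since \citet{bryant}. Biased parameters can still give the Bayes rule, as happens for $K$-means on a symmetric pair of spherical Gaussians. Our counterexample therefore has to show that the decision boundary itself is wrong.

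\subsection{Organization of the paper}

Section~\ref{sec:alg} recalls CESME and defines the corrected algorithm. Section~\ref{sec:theory} gives the conditions, the guarantees and the counterexample, and Section~\ref{sec:disc} concludes. The proofs are completed in Appendices~\ref{app:A} and~\ref{app:B}.

\section{A corrected alternating algorithm}
\label{sec:alg}

Let $\Phi$ and $\phi$ be the standard normal distribution function (CDF) and density. Put $L=\log(np)$ and $\tau=L/n$, where $n\ge3$. The operator $\mathcal T$ keeps the $2s$ entries of a vector that are largest in absolute value and sets the others, if any, to zero. Below, $X_\ell$ is the $\ell$th coordinate of a generic observation.

\subsection{Latent transformations via marginal CDF inversion}
\label{sec:trans}

At outer iteration $t$, CESME sets
\begin{equation}\label{eq:cesme}
\wh g_\ell^{(t)}(x)=\wh\sigma_\ell^{(t-1)}\sum\nolimits_k\wh\lambda_k^{(t-1)}\Phi^{-1}\{\wt\psi_{\ell k}(x)\},
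\end{equation}
possibly followed by centering and scaling. Here $\wt\psi_{\ell k}$ is the empirical CDF of feature $\ell$ among the observations with current label $\wh z_i^{(t-1)}=k$, clipped to $[\alpha_n,1-\alpha_n]$ for a positive sequence $\alpha_n\to0$. An inner EM loop then produces a rule $G^{(t)}_{\rm C}$ that minimizes over $k$ an affine function of $\wh g^{(t)}(x)$, with ties broken in a fixed order. The labels $\wh z^{(t)}$ are the values of this rule on the sample. These are the only properties of CESME used in Theorem~\ref{thm:false}.

We replace \eqref{eq:cesme} by an update based on marginal CDFs, which involve no labels. Set aside a pilot sample of $\lceil n/2\rceil$ observations. For feature $\ell$, let $F_{n\ell}$ be its empirical CDF, let $x_\ell^0$ be a middle order statistic, and put
\[
\wh F_\ell=(F_{n\ell}+\tau)/(1+2\tau).
\]
The Bayes rule is unaffected by the location and scale of the latent coordinates, so we work with
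\[
Z_\ell=\{g_\ell^*(X_\ell)-g_\ell^*(x_\ell^0)\}/\sigma_\ell^* .
\]
Given the pilot sample, $Z\mid z=k\sim\mathcal N(m_k,\Sigma)$ for some vectors $m_k$, where $\Sigma$ is the correlation matrix of $\Sigma^*$. The CDF of $Z_\ell$ is $H_\ell(y)=\sum_k\lambda_k^*\Phi(y-m_{k\ell})$, and
\[
\p(X_\ell>x_\ell^0\mid z=k)=\Phi(m_{k\ell}).
\]
Let $w(x)=(w_1(x),\dots,w_K(x))$ be a probability vector of current weights, and let $\wh\E$ denote the average over a new batch of observations. We set
\begin{equation}\label{eq:g}
\wh\lambda_k=\wh\E w_k,\qquad
\wh m_{k\ell}=\Phi^{-1}\big[\wh\E\{w_k\mI(X_\ell>x_\ell^0)\}/\wh\lambda_k\big],\qquad
\wh g_\ell=\wh H_\ell^{-1}\circ\wh F_\ell,
\end{equation}
where $\wh H_\ell(y)=\sum_k\wh\lambda_k\Phi(y-\wh m_{k\ell})$.

\subsection{Modified EM iterations}

The initialization supplies rough estimates $d_{jk}$ of $R_{jk}$. For a batch of size $N$ and a tuning constant $A$, the $M$-step consists of \eqref{eq:g} and
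\begin{equation}\label{eq:lasso}
\begin{aligned}
\wh\Sigma&=\wh\E\sum\nolimits_kw_k\{\wh g(X)-\wh m_k\}\{\wh g(X)-\wh m_k\}^\top,\\
\wh\gamma_{jk}&=\mathcal T\Big(\argmin_\beta\big\{\beta^\top\wh\Sigma\beta/2-\beta^\top(\wh m_j-\wh m_k)+Ad_{jk}\sqrt{L/N}\,\Vert\beta\Vert_1\big\}\Big).
\end{aligned}
\end{equation}
For the $E$-step, fix a minimum spanning tree on $\{1,\dots,K\}$ with edge lengths $d_{jk}$. Define scores by $\wh f_1=0$ and, for each tree edge with endpoints $j<k$,
\begin{equation}\label{eq:score}
\wh f_j(x)-\wh f_k(x)=\wh\gamma_{jk}^\top\{\wh g(x)-(\wh m_j+\wh m_k)/2\}+\log(\wh\lambda_j/\wh\lambda_k).
\end{equation}
The new weights are proportional to $\exp\wh f_k$. The tree ensures that two nearby clusters are never compared through a distant one. When $K=2$ it is a single edge.

\subsection{Initialization and batch sizes}

Take initial values $\wh\mu_k^{(0)}$ and $\wh g^{(0)}$, and let $\chi$ clip each coordinate to an interval $[-B,B]$. Let $S_0$ be the union of the supports of $\mathcal T(\wh\mu_j^{(0)}-\wh\mu_k^{(0)})$ over $j<k$. Define
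\begin{equation}\label{eq:init}
d_{jk}=\Vert(\wh\mu_j^{(0)}-\wh\mu_k^{(0)})_{S_0}\Vert_2,\qquad
G^{(0)}(x)=\argmin_k\Vert\{\chi(\wh g^{(0)}(x))-\wh\mu_k^{(0)}\}_{S_0}\Vert_2 .
\end{equation}
For a second constant $A_0\ge1$, take disjoint batches of sizes $N_t=4^{t-1}\lceil A_0sL\rceil$, $t=1,\dots,T$, outside the pilot sample. Here $T$ is the largest integer with $N_1+\dots+N_T\le n/2$. If $n\ge4A_0sL$, then $T\ge1$ and $N_T\ge3n/32$.

\begin{algorithm}[ht]
\caption{Clustering with marginal CDF inversion}
\label{alg}
\begin{enumerate}
\item Compute $\wh F_\ell$ and $x_\ell^0$ from the pilot sample. Compute \eqref{eq:init} and put $w_k^{(0)}=\mI(G^{(0)}=k)$.
\item For $t=1,\dots,T$, compute \eqref{eq:g}--\eqref{eq:score} on batch $t$ with $w=w^{(t-1)}$, and put
\[
w_k^{(t)}=\exp(\wh f_k)\Big/\sum\nolimits_j\exp(\wh f_j),\qquad G^{(t)}=\argmax\nolimits_k\wh f_k .
\]
\item Output $G^{(T)}$, or $G^{(0)}$ if some step was undefined.
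\end{enumerate}
\end{algorithm}

\section{Statistical Analysis}
\label{sec:theory}

\subsection{Conditions and parameter space}
\label{sec:cond}

Define the norms $\sn a=\Vert\mathcal T(a)\Vert_2$ and $\dn v=\Vert v\Vert_2+\Vert v\Vert_1/\sqrt s$. Treating the $2s$ largest entries of $a$ separately gives
\begin{equation}\label{eq:dual}
\sum\nolimits_\ell|a_\ell v_\ell|\le\sn a\dn v .
\end{equation}

\begin{as}\label{c1}
Each $\gamma_k^*$ is $s$-sparse, and $n\ge4A_0s\log(np)$.
\end{as}

\begin{as}\label{c2}
Each $\lambda_k^*\ge c_\lambda$, the eigenvalues of $\Sigma^*$ lie in $[c_\Sigma^{-1},c_\Sigma]$, and $R_{\min}\ge R_0$.
\end{as}

\begin{as}\label{c3}
The initial values are independent of the sample, each $\wh g_\ell^{(0)}$ is nondecreasing, and
\[
\max\Big\{\max_k\sn{\wh\mu_k^{(0)}-\mu_k^*},\ \sup_{x:\Vert g^*(x)\Vert_\infty\le B}\sn{\wh g^{(0)}(x)-g^*(x)}\Big\}\le\frac{R_{\min}}{16K\sqrt{c_\Sigma}},
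\]
where $B\ge c_\lambda^{-1/2}+\{2\log(16c_\Sigma R_{\max}/R_{\min})\}^{1/2}$.
\end{as}

For large $n$, Condition~\ref{c1} is weaker than (Z1). Condition~\ref{c2} has the form of (Z2), but we do not claim that $R_0$ equals the threshold there. Like (Z3), Condition~\ref{c3} allows an error proportional to $R_{\min}$, and it asks nothing of the initial weights or covariance. Its norms are at most $\Vert\cdot\Vert_{2,s}$ and $\Vert\cdot\Vert_{\infty,s}$, provided the domain in the latter contains $\{x:\Vert g^*(x)\Vert_\infty\le B\}$. A constant $B$ suffices when $R_{\max}/R_{\min}$ is bounded.

Condition~\ref{c3} is more restrictive than (Z3) in its constant and in requiring monotonicity and independence. Independence can be arranged by computing the initial values on a separate part of the data.

Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and depend only on $c_\lambda$ and $c_\Sigma$. Note that $K\le1/c_\lambda$. The constant $A$ is fixed in Appendix~\ref{app:M}. We then take $A_0$, and finally $R_0$, sufficiently large; $c$ and $C$ do not depend on these last two choices. Conditions~\ref{c1}--\ref{c3} are in force in Sections~\ref{sec:est} and~\ref{sec:clus} and in Appendix~\ref{app:A}.

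\subsection{Guarantees on the estimations}
\label{sec:est}

Expectations are over a new observation, with everything already computed held fixed. Let $\p_j$ and $\E_j$ refer to its law given $z=j$, and write $\Vert f\Vert_{(j)}=(\E_jf^2)^{1/2}$. With $w_k^*=\p(z=k\mid X)$, we measure the error of weights $w$ by
\[
\eta(w)=\max_{j\ne k}R_{jk}^2\Vert w_k-w_k^*\Vert_{(j)} .
\]
We will show that $\eta(w^{(t-1)})$ is at most
\[
\delta_t=\sqrt{sL/N_t}.
\]
These numbers satisfy $\delta_{t+1}=\delta_t/2$, $s\tau\le\delta_t^2\le1/A_0$ and $\delta_1^2\ge1/(2A_0)$.

\begin{lemma}\label{lem:init}
We have $d_{jk}\asymp R_{jk}$ for $j\ne k$, and $\eta(w^{(0)})\le Ce^{-cR_{\min}^2}$.
\end{lemma}

The nonparametric error is $e_\ell=H_\ell^{-1}\{\wh F_\ell(X_\ell)\}-Z_\ell$. It is a function of $Z_\ell$ determined by the pilot sample.

\begin{lemma}\label{lem:pilot}
With probability at least $1-1/(2n)$ over the pilot sample, $|m_{k\ell}|\le C$ and $\E\exp(ce_\ell^2)\le1+C\tau$ for all $k$ and $\ell$.
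\end{lemma}

We condition on such a pilot sample from now on. Put $\gamma_{jk}=\Sigma^{-1}(m_j-m_k)$. This is a coordinate-wise rescaling of $\gamma_k^*-\gamma_j^*$, so it is $2s$-sparse.

\begin{proposition}[$M$-step]\label{prop:M}
Let $w$ be fixed with $\eta(w)\le\delta_t$. With probability at least $1-n^{-3}$ over batch $t$, the estimates \eqref{eq:g} and \eqref{eq:lasso} exist, and there is a vector $b$ with $\sn b\lesssim\delta_t$ such that, for all indices and all values of $X$,
\begin{equation}\label{eq:M}
\begin{gathered}
|\wh\lambda_k-\lambda_k^*|\lesssim\delta_t,\qquad\Vert\wh\gamma_{jk}-\gamma_{jk}\Vert_2\lesssim R_{jk}\delta_t,\\
|\wh m_{k\ell}-m_{k\ell}|\le b_\ell,\qquad|\wh g_\ell(X_\ell)-Z_\ell-e_\ell|\le b_\ell .
\end{gathered}
\end{equation}
\end{proposition}

\subsection{Clustering guarantees}
\label{sec:clus}

\begin{proposition}[$E$-step]\label{prop:E}
If \eqref{eq:M} holds at iteration $t$, then
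\[
\eta(w^{(t)})\le Ce^{-cR_{\min}^2}\delta_t,\qquad\cE(G^{(t)})\le Ce^{-cR_{\min}^2}\delta_t^2 .
\]
\end{proposition}

\begin{theorem}\label{thm:main}
There are constants $A$, $A_0$ and $R_0$, depending only on $c_\lambda$ and $c_\Sigma$, such that under Conditions~\ref{c1}--\ref{c3} the output of Algorithm~\ref{alg} satisfies, with probability at least $1-n^{-1}$,
\[
\mathcal L(G^{(T)})-\mathcal L(G^*)\le Ce^{-cR_{\min}^2}\,\frac{s\log(np)}n .
\]
\end{theorem}

\begin{proof}
Take $R_0$ so large that $Ce^{-cR_0^2}\le\min\{1/2,(2A_0)^{-1/2}\}$. Lemma~\ref{lem:init} gives $\eta(w^{(0)})\le\delta_1$. Suppose that $\eta(w^{(t-1)})\le\delta_t$. Batch $t$ is independent of the pilot sample and of $w^{(t-1)}$, so \eqref{eq:M} holds with conditional probability at least $1-n^{-3}$. Proposition~\ref{prop:E} then gives $\eta(w^{(t)})\le\delta_t/2$, which continues the induction. Thus \eqref{eq:M} holds at iteration $T$, except with probability at most $1/(2n)+Tn^{-3}\le n^{-1}$. The theorem follows from Proposition~\ref{prop:E} and $N_T\ge3n/32$.
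\end{proof}

\subsection{A counterexample for CESME}

Fix $s\ge3$ and let $p=p_n\ge s$. Let $1_s\in\mathbb R^p$ have its first $s$ entries equal to one and the rest zero. Consider
\begin{equation}\label{eq:ex}
X\sim\tfrac12\mathcal N(1_s,I_p)+\tfrac12\mathcal N(-1_s,I_p).
\end{equation}
The normalized transformations are $g_\ell^*(x)=x/\sqrt2$ for $\ell\le s$ and $g_\ell^*(x)=x$ otherwise. Thus $c_\lambda=1/2$, $c_\Sigma=2$ and $R_{\min}=2\sqrt s$, and $G^*$ is determined by the sign of $x_1+\dots+x_s$.

\begin{theorem}\label{thm:false}
Under \eqref{eq:ex} there is $c_s>0$, depending only on $s$, such that the following hold with probability tending to one, simultaneously for all initial values, penalties, numbers of inner iterations and $t\ge1$.
\begin{itemize}
\item[(a)] If $\wh z^{(t-1)}$ differs from the Bayes labels, up to a swap, at no more than $c_sn$ observations, then $\cE(G_{\rm C}^{(t)})\ge c_s$.
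\item[(b)] If $p=s$, then $\max\{\cE(G_{\rm C}^{(t)}),\cE(G_{\rm C}^{(t+1)})\}\ge c_s$.
\end{itemize}
\end{theorem}

To see that this contradicts \eqref{eq:claim}, fix $s$ large enough for (Z2), which is possible because $c_\lambda$ and $c_\Sigma$ do not change with $s$. The moment assumption holds, and (Z1) holds when $\log p=o(n)$. Start CESME at the truth, so that (Z3) holds with error zero. If $p=s$, then \eqref{eq:claim} is asserted for every sufficiently large $T_0$. Applying it to both $T_0$ and $T_0+1$ contradicts (b).

The statement also fails when $p\gg n$. Since $\Sigma^*$ is diagonal and the penalty tends to zero, the initial lasso solution is a positive multiple of $\gamma_2^*$ for large $n$. The intercept is zero, so $\wh z^{(0)}$ consists of the Bayes labels. Part (a) now contradicts \eqref{eq:claim} at the admissible value $T_0=1$.

\section{Conclusions and Discussions}
\label{sec:disc}

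The statistical message of \citet{cesme} survives: given a constant separation and a rough starting point, unknown monotone transformations are compatible with excess risk $O(s\log(np)/n)$. The hard-label update \eqref{eq:cesme} does not deliver this rate. The constant $c_s$ may be very small for well-separated clusters, so our result does not conflict with the good numerical performance reported for CESME.

Algorithm~\ref{alg} is designed for a short analysis. It uses $s$ and tuning constants that we have not made explicit, and we have not tested it numerically. Whether the same bound holds without sample splitting is left open.

\appendix
\section{Proofs for the corrected algorithm}
\label{app:A}

Besides textbook inequalities, we use three general results.
\begin{itemize}
\item[(F1)] \citep[Theorem 1(i)]{cdp} If $Z$ is Gaussian with unit variances and covariance at most $qI$, then $\E\prod_\ell f_\ell(Z_\ell)\le\prod_\ell\{\E f_\ell(Z_\ell)^q\}^{1/q}$ for all measurable $f_\ell\ge0$.
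\item[(F2)] (Talagrand's inequality; \citealp{bousquet}) Let $J=\sup_f|(\wh\E-\E)f|$ for $N$ i.i.d.\ observations and a countable class with $|f|\le M$ and $\E f^2\le\sigma^2$. With probability at least $1-e^{-x}$, $J\le2\E J+C(\sigma\sqrt{x/N}+Mx/N)$.
\item[(F3)] \citep[Theorem 1.4 and Remark 1.2]{liaw} Let $Y$ have sub-Gaussian norm at most $C$, and let the eigenvalues of $\E YY^\top$ lie in $[c,C]$. Let $U$ be a subset of the unit ball with Gaussian width $W$. For $N$ i.i.d.\ copies of $Y$, with probability at least $1-e^{-x}$,
\[
\sup_{v\in U}\big|\{\wh\E(v^\top Y)^2\}^{1/2}-\{\E(v^\top Y)^2\}^{1/2}\big|\lesssim(W+\sqrt x)/\sqrt N .
\]
\end{itemize}
Every concentration bound for a sample is applied with failure probability $(np)^{-10}$. Each proof uses $O(np)$ such bounds, which gives the stated probabilities. The normalization implies $|\mu_{k\ell}^*|\le c_\lambda^{-1/2}$ and $c_\Sigma^{-1/2}\le\sigma_\ell^*\le1$. In particular, the eigenvalues of $\Sigma$ lie in $[c_\Sigma^{-1},c_\Sigma^2]$.

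The true log-odds are
\[
\Lambda_{jk}=\log(w_j^*/w_k^*)=\gamma_{jk}^\top\{Z-(m_j+m_k)/2\}+\log(\lambda_j^*/\lambda_k^*).
\]
If $\E_{jk}$ denotes expectation under $Z\sim\mathcal N((m_j+m_k)/2,\Sigma)$, completing the square gives
\begin{equation}\label{eq:mid}
\E_j\{e^{-\Lambda_{jk}/2}f(Z)\}=(\lambda_k^*/\lambda_j^*)^{1/2}e^{-R_{jk}^2/8}\,\E_{jk}f(Z).
\end{equation}
Since $w_k^*\le\min(1,e^{-\Lambda_{jk}})$, we have $(w_k^*)^2\le e^{-\Lambda_{jk}/2}$, and hence
\begin{equation}\label{eq:overlap}
\Vert w_k^*\Vert_{(j)}\lesssim e^{-R_{jk}^2/16}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:init}}

Put $r=R_{\min}/(16\sqrt{c_\Sigma})$ and $\nu_k=\E_k\chi(g^*(X))$. We claim that each of
\[
\wh\mu_k^{(0)}-\mu_k^*,\qquad\chi(\wh g^{(0)}(X))-\chi(g^*(X)),\qquad\nu_k-\mu_k^*
\]
has Euclidean norm at most $r$ on $S_0$. For the first, use $\Vert a_{S_0}\Vert_2\le K\sn a$ and Condition~\ref{c3}. By monotonicity, the second is dominated entrywise in absolute value by $\wh g^{(0)}(x')-g^*(x')$, where $g^*(x')=\chi(g^*(X))$, so the same argument applies.

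For the third, let $\xi$ be standard normal. The function $u\mapsto u-\E\chi(u+\sigma_\ell^*\xi)$ vanishes at zero. For $|u|\le c_\lambda^{-1/2}$ its derivative is
\[
\p(|u+\sigma_\ell^*\xi|>B)\le\exp\{-(B-c_\lambda^{-1/2})^2/2\}\le R_{\min}/(16c_\Sigma R_{\max}).
\]
Also $\Vert\mu_k^*\Vert_2\le\sqrt{c_\Sigma}R_{\max}$, because $\sum_j\lambda_j^*\mu_j^*=0$. This proves the claim.

Pairing $\mu_j^*-\mu_k^*$ with the $2s$-sparse vector $\gamma_k^*-\gamma_j^*$ shows that $\sn{\mu_j^*-\mu_k^*}\ge R_{jk}/\sqrt{c_\Sigma}$. Therefore
\[
R_{jk}/\sqrt{c_\Sigma}-2r\le d_{jk}\le\sqrt{c_\Sigma}R_{jk}+2r .
\]
Let $v$ be the unit vector $(\wh\mu_k^{(0)}-\wh\mu_j^{(0)})_{S_0}/d_{jk}$, extended by zeros. If $G^{(0)}(X)=k$, then
\[
v^\top\{\chi(g^*(X))-\nu_j\}\ge d_{jk}/2-3r\ge R_{jk}/(4\sqrt{c_\Sigma}).
\]
Under $\p_j$, the left side is a centered $1$-Lipschitz function of the Gaussian vector $g^*(X)$. Gaussian concentration gives $\p_j(G^{(0)}=k)\le e^{-cR_{jk}^2}$. Together with \eqref{eq:overlap}, this bounds $\eta(w^{(0)})$. \qed

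\subsection{Proof of Lemma~\ref{lem:pilot}}

Fix $\ell$. Applying the true CDF of $X_\ell$ to the pilot sample gives independent uniform variables. Let $U_n$ be their empirical CDF. Bernstein's inequality on the grid $\{i/n\}$ and monotonicity give
\begin{equation}\label{eq:rel}
|U_n(u)-u|\lesssim\sqrt{\tau u(1-u)}+\tau,\qquad0\le u\le1 .
\end{equation}
As $\tau$ is small, $g_\ell^*(x_\ell^0)$ lies between the quartiles of $g_\ell^*(X_\ell)$. These lie in $[-2,2]$ by Chebyshev's inequality, so $|m_{k\ell}|\le C$.

Regard $e_\ell$ as a function of the uniform variable $u=H_\ell(Z_\ell)$. The bound $\phi(y)\gtrsim(1+|y|)\{1-\Phi(y)\}$ for $y\ge-C$, and its reflection, show that $(\logit H_\ell)'(y)\gtrsim1+|y|$ for all $y$. Integrating between $Z_\ell$ and $Z_\ell+e_\ell$ yields
\[
|e_\ell|+e_\ell^2\lesssim\Big|\log\frac{U_n(u)+\tau}u\Big|+\Big|\log\frac{1-U_n(u)+\tau}{1-u}\Big| .
\]
By symmetry it suffices to treat $u\le1/2$. For $u<\tau$, \eqref{eq:rel} gives $e_\ell^2\lesssim1+\log(\tau/u)$, so $\int_0^\tau\exp(ce_\ell^2)\,du\lesssim\tau$ for small $c$.

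For $\tau\le u\le1/2$, both ratios lie in $[c,C]$. For the lower bound on the first, note that \eqref{eq:rel} forces either $U_n(u)\ge u/2$ or $u\lesssim\tau$. Thus $|e_\ell|\lesssim\{|U_n(u)-u|+\tau\}/u\lesssim1$, and
\[
\int_\tau^{1/2}\{\exp(ce_\ell^2)-1\}\,du\lesssim J^2+\tau,\qquad J^2=\int_\tau^{1/2}\frac{\{U_n(u)-u\}^2}{u^2}\,du .
\]
The mean of $J^2$ over the pilot sample is at most $2\log(1/\tau)/n\le2\tau$. By duality, $J$ is the supremum of the empirical process over the functions
\[
\bar f(x)=\int_\tau^{1/2}\mI(x\le u)\frac{f(u)}u\,du,
\]
where $f$ ranges over a countable dense subset of the unit ball of $L^2[\tau,1/2]$. Cauchy--Schwarz gives $|\bar f|\le\tau^{-1/2}$. The adjoint form of Hardy's inequality gives $\int_0^1\bar f^2\le4$. By (F2), $J\lesssim\sqrt\tau+\tau^{-1/2}\tau\lesssim\sqrt\tau$. \qed

\medskip
We record two consequences of $|m_{k\ell}|\le C$. First,
\begin{equation}\label{eq:R}
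\Vert\gamma_{jk}\Vert_2\asymp\Vert m_j-m_k\Vert_2\asymp R_{jk}\lesssim\sqrt s,
\end{equation}
where the last bound follows from $R_{jk}^2=\gamma_{jk}^\top(m_j-m_k)\lesssim\Vert\gamma_{jk}\Vert_1\lesssim\sqrt sR_{jk}$. Second, for $\min_km_{k\ell}\le u\le\max_km_{k\ell}$ and $1/2\le\sigma^2\le1$,
\begin{equation}\label{eq:dom}
\sigma^{-1}\phi\{(y-u)/\sigma\}\le\sqrt2\,\phi(y-u)\lesssim\sum\nolimits_k\phi(y-m_{k\ell})\lesssim H_\ell'(y).
\end{equation}
Indeed, if $y$ is outside the range of the means, one of them is at least as close to $y$ as $u$ is. If $y$ is inside that range, the sum is bounded below.

\subsection{Proof of Proposition~\ref{prop:M}}
\label{app:M}

Write $N=N_t$, $\delta=\delta_t$ and $\varepsilon=\sqrt{L/N}=\delta/\sqrt s$. Both $w$ and $w^*$ sum to one. Hence $\eta(w)\le\delta$ and \eqref{eq:overlap} give, for all $j$ and $k$, including $j=k$,
\begin{equation}\label{eq:w}
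(1+R_{jk})^2\Vert w_k-w_k^*\Vert_{(j)}\lesssim\delta,\qquad(1+R_{jk})^2\Vert w_k\Vert_{(j)}\lesssim1 .
\end{equation}

\medskip\noindent\emph{Step 1: weights and means.}
Put $\omega_{jk}=\lambda_j^*\{\E_j(w_k-w_k^*)+(\wh\E-\E)w_k\}$. Then $\sum_j\omega_{jk}=\wh\lambda_k-\lambda_k^*$ and $\sum_k\omega_{jk}=0$. By Hoeffding's inequality, \eqref{eq:w} and \eqref{eq:R},
\[
|\omega_{jk}|\lesssim\delta/(1+R_{jk})^2+\varepsilon\lesssim\delta/(1+R_{jk}).
\]
In particular, $|\wh\lambda_k-\lambda_k^*|\lesssim\delta$.

Let $\zeta_k$ have entries $\mI(Z_\ell>0)-\Phi(m_{k\ell})$. By (F1) and Hoeffding's lemma, $\E_j\exp(v^\top\zeta_j)\le\exp(C\Vert v\Vert_2^2)$ for all $v$. Since $\Vert\zeta_k-\zeta_j\Vert_2\lesssim R_{jk}$, it follows that $\Vert v^\top\zeta_k\Vert_{(j)}\lesssim(1+R_{jk})\Vert v\Vert_2$. Now $\E w_k^*\zeta_k=0$, so Cauchy--Schwarz within each class and \eqref{eq:w} give $\Vert\E w_k\zeta_k\Vert_2\lesssim\delta$. Hoeffding's inequality bounds each entry of $(\wh\E-\E)w_k\zeta_k$ by $C\varepsilon$, so $\sn{\wh\E w_k\zeta_k}\lesssim\delta$. Finally,
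\[
\wh\E w_k\zeta_{k\ell}=\wh\lambda_k\{\Phi(\wh m_{k\ell})-\Phi(m_{k\ell})\}.
\]
As $|m_{k\ell}|\le C$ and $\delta$ is small, $\wh m_k$ is finite and $\sn{\wh m_k-m_k}\lesssim\delta$.

\medskip\noindent\emph{Step 2: transformations.}
Move the mixing weights in $H_\ell$ linearly from $\lambda^*$ to $\wh\lambda$ in unit time. The time derivative of the CDF at $y$ is
\[
\sum\nolimits_{j,k}\omega_{jk}\{\Phi(y-m_{k\ell})-\Phi(y-m_{j\ell})\}.
\]
By the mean value theorem and \eqref{eq:dom}, its absolute value is at most $C\sum_{j,k}|\omega_{jk}||m_{j\ell}-m_{k\ell}|$ times the current density at $y$. This factor bounds the speed of every quantile. Replacing the $m_{k\ell}$ by $\wh m_{k\ell}$ then moves each quantile by at most $\max_k|\wh m_{k\ell}-m_{k\ell}|$. Therefore
\[
\sup_{0<u<1}|\wh H_\ell^{-1}(u)-H_\ell^{-1}(u)|\le b_\ell:=C\sum_{j,k}|\omega_{jk}||m_{j\ell}-m_{k\ell}|+\sum_k|\wh m_{k\ell}-m_{k\ell}| .
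\]
Step 1 and \eqref{eq:R} give $\sn b\lesssim\delta$. This proves the second line of \eqref{eq:M}.

\medskip\noindent\emph{Step 3: covariance.}
Put $\xi_k=Z-m_k$, $\wh\xi_k=\wh g(X)-\wh m_k$ and $\wt\Sigma=\wh\E\sum_kw_k\xi_k\xi_k^\top$. Fix a pair of clusters, and write $\gamma$, $R$ and $\wh\Delta$ for its discriminant vector, separation and estimated mean difference.

Since $\E\sum_kw_k^*\xi_k\xi_k^\top=\Sigma$, Cauchy--Schwarz and \eqref{eq:w} show that $\E\wt\Sigma-\Sigma$ has operator norm $O(\delta)$. With $u=\gamma/\Vert\gamma\Vert_2$, Gaussian moment bounds, \eqref{eq:w} and \eqref{eq:R} give, for integers $r\ge2$,
\[
\E_j|w_k\,\xi_{k\ell}\,u^\top\xi_k|^r\le\Vert w_k\Vert_{(j)}\,r!\,C^r(1+R_{jk})^r\lesssim r!\,(C\sqrt s)^{r-2}.
\]
Bernstein's inequality yields $\Vert(\wt\Sigma-\E\wt\Sigma)u\Vert_\infty\lesssim\varepsilon+\sqrt s\varepsilon^2\lesssim\varepsilon$. Hence
\begin{equation}\label{eq:tilde}
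\sn{(\wt\Sigma-\Sigma)\gamma}\lesssim R\delta,\qquad\gamma^\top\wt\Sigma\gamma\lesssim R^2 .
\end{equation}

By Lemma~\ref{lem:pilot}, the mean of $\exp(cN\wh\E e_\ell^2)$ is at most $e^{CN\tau}\le e^{CL}$. Markov's inequality gives $\wh\E e_\ell^2\lesssim\varepsilon^2$. As $|\wh\xi_{k\ell}-\xi_{k\ell}|\le2b_\ell+|e_\ell|$, Minkowski's inequality and \eqref{eq:dual} show that, for all $v$,
\begin{equation}\label{eq:plug}
\Big[\wh\E\sum\nolimits_kw_k\{v^\top(\wh\xi_k-\xi_k)\}^2\Big]^{1/2}\lesssim\delta\dn v .
\end{equation}
Write $\Vert v\Vert_{\wh\Sigma}^2=v^\top\wh\Sigma v$, and use the identity
\[
\wh\xi_k\wh\xi_k^\top-\xi_k\xi_k^\top=\wh\xi_k(\wh\xi_k-\xi_k)^\top+(\wh\xi_k-\xi_k)\xi_k^\top .
\]
Since $\dn\gamma\lesssim R$, Cauchy--Schwarz, \eqref{eq:tilde}, \eqref{eq:plug} and Step 1 give
\begin{equation}\label{eq:noise}
|v^\top(\wh\Sigma\gamma-\wh\Delta)|\lesssim R\delta(\Vert v\Vert_{\wh\Sigma}+\dn v)\qquad\text{for all }v .
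\end{equation}

For a lower bound on $\wh\Sigma$, let $Y=\mI(z=1)\sqrt{w_1}\,\xi_1$, so that $v^\top\wt\Sigma v\ge\wh\E(v^\top Y)^2$. This vector has bounded sub-Gaussian norm. Moreover,
\[
\E(v^\top Y)^2\ge\lambda_1^*\big(v^\top\Sigma v-C\Vert1-w_1\Vert_{(1)}\Vert v\Vert_2^2\big)\gtrsim\Vert v\Vert_2^2,
\]
because $\Vert1-w_1\Vert_{(1)}\lesssim R_{\min}^{-2}$ by \eqref{eq:w}. The set $\{v:\dn v\le1\}$ has Gaussian width $O(\sqrt{sL})$. Thus (F3) and \eqref{eq:plug} give
\begin{equation}\label{eq:RE}
\Vert v\Vert_2\lesssim\Vert v\Vert_{\wh\Sigma}+\delta\dn v\qquad\text{for all }v .
\end{equation}

\medskip\noindent\emph{Step 4: discriminant vectors.}
Let $Q$ be the objective in \eqref{eq:lasso}. By Lemma~\ref{lem:init}, its penalty level is comparable to $AR\delta/\sqrt s$. Sparsity gives $\Vert\gamma+v\Vert_1-\Vert\gamma\Vert_1\ge\Vert v\Vert_1-3\sqrt s\Vert v\Vert_2$. Fix $A$ large compared with the constant in \eqref{eq:noise}. Then
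\begin{align*}
Q(\gamma+v)-Q(\gamma)&\ge\tfrac12\Vert v\Vert_{\wh\Sigma}^2+R\delta\dn v-CR\delta(\Vert v\Vert_{\wh\Sigma}+\Vert v\Vert_2)\\
&\ge\tfrac12R\delta\dn v-CR^2\delta^2 .
\end{align*}
The second line uses \eqref{eq:RE} with $\delta$ small, and then minimizes a quadratic in $\Vert v\Vert_{\wh\Sigma}$. So $Q$ attains its minimum, and every minimizer is within Euclidean distance $CR\delta$ of $\gamma$. The operator $\mathcal T$ returns a nearest $2s$-sparse vector, so it at most doubles this distance. \qed

\subsection{Proof of Proposition~\ref{prop:E}}

Write $\delta=\delta_t$, fix a class $j$, and put $D_k=\wh f_j-\wh f_k-\Lambda_{jk}$.

\medskip\noindent\emph{Step 1: an envelope for the errors.}
The error $D_k$ is a signed sum of the errors in \eqref{eq:score} along the tree path from $j$ to $k$. Each edge $\{i,i'\}$ of this path has $d_{ii'}\le d_{jk}$, since otherwise exchanging it for $\{j,k\}$ would shorten the tree. Consequently $R_{ii'}\lesssim R_{jk}$, and all means on the path are within $CR_{jk}$ of $m_j$. By \eqref{eq:M}, the error on this edge is
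\[
(\wh\gamma_{ii'}-\gamma_{ii'})^\top(Z-m_j)+\sum\nolimits_\ell\wh\gamma_{ii',\ell}\,e_\ell+O(R_{jk}^2\delta).
\]
Let $v_1,\dots,v_{K-1}$ list the vectors $(\wh\gamma_{ii'}-\gamma_{ii'})/R_{ii'}$ over all tree edges, and let $\pi_\ell$ be the sum of $|\wh\gamma_{ii',\ell}|/R_{ii'}$ over these edges. For every $k$,
\begin{equation}\label{eq:env}
|D_k|\le CR_{jk}(\delta R_{jk}+V),\qquad V=\sum\nolimits_r|v_r^\top(Z-m_j)|+\sum\nolimits_\ell\pi_\ell|e_\ell| .
\end{equation}
Here $\Vert v_r\Vert_2\lesssim\delta$ and $\Vert\pi\Vert_2\lesssim1$. The support $S$ of $\pi$ has at most $2Ks$ elements, so $\Vert\pi\Vert_1\lesssim\sqrt s$.

For small $c$, (F1) and Lemma~\ref{lem:pilot} give
\[
\E_j\exp\Big(c\sum\nolimits_{\ell\in S}e_\ell^2\Big)\le(1+C\tau)^{|S|}\le1+C\delta^2 .
\]
Under $\p_j$, each $v_r^\top(Z-m_j)$ is centered normal with variance $O(\delta^2)$. By Cauchy--Schwarz and convexity, $\E_j\{\exp(cV^2)-1\}\lesssim\delta^2$ for a smaller $c$.

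For $k\ne j$, let $\Omega_k=\{V\le c_1R_{jk}\}$, where $c_1$ is a small constant. Since $\delta$ is small, \eqref{eq:env} and the last bound imply
\begin{equation}\label{eq:tail}
|D_k|\le R_{jk}^2/8\ \text{ on }\Omega_k,\qquad\E_j\{(1+V)^2\mI(\Omega_k^c)\}\lesssim\delta^2e^{-cR_{jk}^2}.
\end{equation}

\medskip\noindent\emph{Step 2: the new weights.}
For $0\le\theta\le1$, let $w^\theta$ be the probability vector with $w_i^\theta\propto\exp(-\Lambda_{ji}-\theta D_i)$. It runs from $w^*$ to $w^{(t)}$, and
\[
\frac{dw_k^\theta}{d\theta}=\sum\nolimits_iw_k^\theta w_i^\theta(D_i-D_k),\qquad w_i^\theta\le M_i:=\min\{1,\exp(|D_i|-\Lambda_{ji})\}.
\]
Fix $k\ne j$. In the $i$th term, let $a$ be whichever of $i$ and $k$ has the larger separation from $j$, and put $R=R_{ja}\ge R_{jk}$. By \eqref{eq:env}, the term is at most $CRM_a(\delta R+V)$ in absolute value.

On $\Omega_a$ we have $M_a^2\le M_a^{1/2}\le e^{R^2/16}e^{-\Lambda_{ja}/2}$. By \eqref{eq:dom}, $\E_{ja}e_\ell^2\lesssim\E e_\ell^2\lesssim\tau$, so $\E_{ja}V^2\lesssim\delta^2R^2+s\tau\lesssim\delta^2R^2$. Using \eqref{eq:mid} on $\Omega_a$ and \eqref{eq:tail} on its complement, we get
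\[
\E_j\{M_a^2(\delta R+V)^2\}\lesssim\delta^2R^2(e^{-R^2/16}+e^{-cR^2}).
\]
Summing over $i$ gives $\Vert w_k^{(t)}-w_k^*\Vert_{(j)}\lesssim\delta e^{-cR_{jk}^2}$, which proves the bound on $\eta(w^{(t)})$.

\medskip\noindent\emph{Step 3: the excess risk.}
We have $\cE(G^{(t)})\le\E(w^*_{G^*}-w^*_{G^{(t)}})$. If $G^*=j$ and $G^{(t)}=k$, then $0\le\Lambda_{jk}\le|D_k|$ and $w_j^*-w_k^*\le w_j^*\min(1,\Lambda_{jk})$. Write $\Lambda=\Lambda_{jk}$ and $R=R_{jk}$. By \eqref{eq:tail}, the pair $(j,k)$ contributes at most
\begin{equation}\label{eq:risk}
C\delta^2e^{-cR^2}+\E_j\big\{(2|D_k|-\Lambda)_+\,\mI(0\le\Lambda\le R^2/8)\big\}.
\end{equation}
Under $\p_j$, $\Lambda$ is normal with mean $R^2/2+O(1)$ and variance $R^2$. Its density on $[0,R^2/8]$ is therefore $O(e^{-cR^2})$. Given $\Lambda=y$ in this interval, $Z$ is Gaussian with mean
\[
m_j+(y-\E_j\Lambda)(m_j-m_k)/R^2 ,
\]
and its coordinates have variances $1-(m_{j\ell}-m_{k\ell})^2/R^2$. For large $R_0$, the mean lies on the segment from $m_j$ to $m_k$ and the variances lie in $[1/2,1]$. By \eqref{eq:dom}, the conditional law of each $e_\ell$ is at most $C$ times its law under $\p$.

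The residual $Z'=Z-\E_j(Z\mid\Lambda)$ is independent of $\Lambda$ under $\p_j$. When $0\le\Lambda\le R^2/8$, \eqref{eq:env} bounds $|D_k|$ by a fixed convex combination of the variables
\[
Y_0=CR\Big(\delta R+\sum\nolimits_r|v_r^\top Z'|\Big),\qquad Y_\ell=CR\sqrt s\,|e_\ell|\quad(1\le\ell\le p).
\]
The function $d\mapsto(2d-y)_+$ is nondecreasing and convex, and $\int_0^\infty(2d-y)_+\,dy=2d^2$ for $d\ge0$. Apply Jensen's inequality to the convex combination, condition on $\Lambda=y$, and integrate over $y$. The expectation in \eqref{eq:risk} is then at most
\[
Ce^{-cR^2}\Big(\E_jY_0^2+\max_{\ell\ge1}\E Y_\ell^2\Big)\lesssim e^{-cR^2}(R^4\delta^2+R^2s\tau)\lesssim\delta^2e^{-cR^2/2}.
\]
Summing over the pairs $(j,k)$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:false}}
\label{app:B}

For a generic observation from \eqref{eq:ex}, let $W$ be the sum of its first $s$ coordinates. For any $\ell\le s$, the CDFs of $X_\ell$ within the two Bayes regions are
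\[
\psi_\pm(x)=\p(X_\ell\le x\mid\pm W>0).
\]
Put $q_\pm=\Phi^{-1}\circ\psi_\pm$. Constants in this appendix may depend on $s$.

\begin{lemma}\label{lem:curve}
For every $\lambda\in[0,1]$, the function $q=\lambda q_++(1-\lambda)q_-$ is smooth and not affine.
\end{lemma}

\begin{proof}
Let $d=s-1$ and $\kappa=\sqrt{1+1/d}$. Conditioning on the label gives
\[
\psi_+'(x)=\phi(x-1)\,\Phi\Big(\frac{x+d}{\sqrt d}\Big)+\phi(x+1)\,\Phi\Big(\frac{x-d}{\sqrt d}\Big).
\]
As $x\to+\infty$, this shows that $1-\psi_+(x)\asymp1-\Phi(x-1)$. As $x\to-\infty$, both terms are of order $|x|^{-1}e^{-\kappa^2x^2/2}$ by Mills' ratio, because the linear terms in the exponents cancel. Hence $\psi_+(x)\asymp|x|^{-1}\Phi(\kappa x)$.

A fixed nonzero shift of the argument changes a normal tail by a factor exponential in $|x|$. It follows that
\[
q_+(x)=x-1+o(1)\quad(x\to+\infty),\qquad q_+(x)=\kappa x+o(1)\quad(x\to-\infty).
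\]
By symmetry, $q_-(x)=-q_+(-x)$. So $q$ has an asymptote with intercept $-\lambda$ at $+\infty$ and an asymptote with intercept $1-\lambda$ at $-\infty$. These intercepts differ.
\end{proof}

\begin{lemma}\label{lem:gap}
There is $c'>0$ with the following property. For $\ell\le s$, let $\psi_{\ell\pm}:\mathbb R\to(0,1)$ be measurable and uniformly within $c'$ of $\psi_\pm$. For any $\lambda\in[0,1]$ and $(a_0,\dots,a_s)\ne0$, a rule determined by the sign of
\[
a_0+\sum\nolimits_{\ell\le s}a_\ell\big[\lambda\Phi^{-1}\{\psi_{\ell+}(x_\ell)\}+(1-\lambda)\Phi^{-1}\{\psi_{\ell-}(x_\ell)\}\big]
\]
has misclassification probability at least $\mathcal L(G^*)+c'$.
\end{lemma}

\begin{proof}
For any rule $G$,
\begin{equation}\label{eq:excess}
\p(G\ne z)-\mathcal L(G^*)=\E\{|w_1^*-w_2^*|\,\mI(G\ne G^*)\}.
\end{equation}
Since $w_1^*\ne w_2^*$ almost surely, $\p(G\ne G^*)$ tends to zero whenever the left side does.

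If the lemma fails, take counterexamples with $c'\to0$ and $\Vert a\Vert_2=1$. Along a subsequence, $a$ and $\lambda$ converge and the rules converge to $G^*$ almost everywhere. The scores converge pointwise to $f(x)=a_0+\sum_\ell a_\ell q(x_\ell)$, with $q$ as in Lemma~\ref{lem:curve} and $\Vert a\Vert_2=1$. By continuity, $f\ge0$ on one side of the hyperplane $x_1+\dots+x_s=0$ and $f\le0$ on the other. So $f$ vanishes on the hyperplane.

In particular, $a_1,\dots,a_s$ are not all zero; say $a_1\ne0$. Differentiating within the hyperplane gives $a_1q'(x_1)=a_2q'(x_2)$. Since $s\ge3$, this holds for all $x_1$ and $x_2$. Thus $q'$ is constant, contrary to Lemma~\ref{lem:curve}.
\end{proof}

\noindent\emph{Proof of (a).}
With probability tending to one, the two Bayes groups in the sample have sizes $n/2+o(n)$, and their empirical CDFs in the first $s$ coordinates are uniformly within $o(1)$ of $\psi_\pm$. Changing at most $c_sn$ labels and clipping alter these CDFs by at most $O(c_s)+\alpha_n$. For small $c_s$ and large $n$, the functions $\wt\psi_{\ell k}$ in \eqref{eq:cesme} therefore satisfy the hypothesis of Lemma~\ref{lem:gap}.

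The last $p-s$ coordinates of a new observation are independent of its label and its first $s$ coordinates. Given these last coordinates, $G_{\rm C}^{(t)}$ has the form in Lemma~\ref{lem:gap} under either labeling. This includes constant rules, which correspond to $a=(\pm1,0,\dots,0)$. Averaging gives $\cE(G_{\rm C}^{(t)})\ge c'$, and we take $c_s\le c'$.

\medskip\noindent\emph{Proof of (b).}
Each $\wh g_\ell^{(t)}$ is monotone, so $G_{\rm C}^{(t)}$ is monotone in each coordinate, in one direction or the other. We claim that the sample frequency of $\{G\ne G^*\}$ converges to its probability uniformly over all such rules $G$ on $\mathbb R^s$.

Cut a large cube into $J^s$ equal cells, and group the cells into at most $sJ^{s-1}$ diagonal chains oriented along the directions of monotonicity of $G$. In each chain, $G$ is nonconstant on at most one cell. As $X$ has a bounded density, these cells have total probability $O(1/J)$ for a fixed cube. Apply the law of large numbers to the complement of the cube and to the finitely many intersections of a cell with a Bayes region. Choosing first the cube and then $J$ large proves the claim.

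By \eqref{eq:excess} and the claim, there is $c''>0$ such that, with probability tending to one, $\cE(G_{\rm C}^{(t)})<c''$ forces $\wh z^{(t)}$ to satisfy the hypothesis of (a). In that case $\cE(G_{\rm C}^{(t+1)})\ge c_s$. Replacing $c_s$ by $\min(c_s,c'')$ proves (b) and preserves (a). \qed

\end{document}
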